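# What the evoked global field determines in excitatory–inhibitory integrate-and-fire networks with short-term plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the average synaptic field reveals about a network of excitatory and inhibitory leaky integrate-and-fire neurons when all neurons receive the same train of current pulses. The connectivity is arbitrary, the network is finite or infinite, and the coupling has any strength. We assume deterministic dynamics, known synaptic parameters with $U\ne U_f$, and unknown excitabilities in a known interval shorter than the distance from reset to threshold. We prove that the evoked field determines the signed densities of all converging trees, and nothing else. Each density is recovered by a linear filter, with a Hölder error bound independent of the network and of its size. Higher accuracy requires shorter and stronger pulses. In the heterogeneous mean-field model with a common excitability, the inhibitory fraction and both in-degree distributions are identifiable if and only if that fraction is not $1/2$.

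## I. Introduction

Recordings from extended brain regions add up the synaptic activity of many cells. Excitatory and inhibitory contributions enter with opposite signs, and their sources cannot be resolved. The *global inverse problem*, posed by Burioni, Casartelli, di Volo, Livi and Vezzani [1], asks what such a signal reveals about the network that produces it.

These authors studied leaky integrate-and-fire (LIF) neurons with the short-term plasticity of Tsodyks, Uziel and Markram [2]. Using a heterogeneous mean-field (HMF) approximation, they reconstructed numerically the in-degree distribution of an excitatory network [1]. They later reconstructed the two distributions and the inhibitory fraction of a mixed network [3]. Unknown excitabilities were added in [4,5]; see [6] for a recent review. These works fit an uncorrelated network to the signal. They leave open whether the solution is unique, and what the field records when the network has correlations. The method also fails when the field does not oscillate [1], which suggests probing the network with a stimulus.

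Uniqueness results have been obtained from richer data. Kiran and Pereira [7] perturb each node separately and measure several linear combinations of the states. Wakhloo and Mizera [8] use the matrix of spike covariances. With a single macroscopic signal, Ratas and Pyragas [9] estimate numerically the parameters of a given mean-field model.

In this paper we solve the global inverse problem for the model of [3] on an arbitrary network, when the field is evoked by spatially uniform pulses. **The evoked field carries exactly the same information as the signed densities of converging trees.** We assume deterministic dynamics, known synaptic parameters with $U\neq U_f$, and a spread of excitabilities smaller than the distance from reset to threshold. The pulse amplitude grows with the required accuracy.

It is known in other models that such motifs govern averaged activity. Chains determine the global transfer function of linear networks [10], and trees organize mean-field limits of non-exchangeable systems [11]. Tree densities also characterize fractional isomorphism of graphs and graphons [12,13], and they measure the expressive power of message-passing algorithms, whose update rules can be chosen freely [14]. Our contribution is the converse for one fixed spiking dynamics: *every* signed tree density can be extracted with one scalar input and one scalar output, uniformly in the network size. We borrow the use of Lie derivatives from nonlinear observability theory [15], and the use of brackets to generate polynomials in hidden parameters from ensemble control [16].

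Section II defines the model and the stimuli, and Sec. III states the two main theorems. Section IV treats the direct problem. In Sec. V we show that depression and facilitation leave linearly independent traces on a sequence of spikes, and in Sec. VI we use this to solve the inverse problem. Section VII applies the solution to degree distributions, motifs and wiring diagrams. Section VIII contains the conclusions.

## II. LIF networks with plastic synapses under a common stimulus

A *network* consists of a probability space $(\Omega,\mu)$ of neurons and three measurable objects:

- a partition $\Omega=\Omega_E\cup\Omega_I$ into excitatory and inhibitory neurons;
- an excitability $a:\Omega\to[a_-,a_+]$;
- a weight $W(i,j)\in[0,1]$ for the connection from $j$ to $i$.

A *finite network* has $N$ neurons of mass $1/N$. The symbol $*$ stands for $E$ or $I$. Put $f_*=\mu(\Omega_*)$, let $s=1$ on $\Omega_E$ and $s=-1$ on $\Omega_I$, and define

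$$
\langle\phi\rangle=\int s\phi\,d\mu,\qquad (T_*\phi)(i)=\mathbf 1_{\Omega_*}(i)\int W(i,j)s(j)\phi(j)\,\mu(dj).
$$

Both operations have norm at most one for the supremum norm.

Each neuron carries a potential $v$. Its synapses onto neurons of type $*$ have available, active and inactive resources $x^*,y^*,z^*$, with $y^*=1-x^*-z^*$. We write $w=1-u$, where $u$ is the facilitation variable, and $\zeta=(x^E,x^I,w,z^E,z^I)$. Between spikes,

$$
\dot v=a-v+J(t)+c,\qquad c=g\,(T_Ey^E+T_Iy^I),\tag{1}
$$

$$
\dot x^*=\frac{z^*}{\tau_r^*},\qquad \dot z^*=\frac{y^*}{\tau_{\rm in}}-\frac{z^*}{\tau_r^*},\qquad \dot w=\frac{1-w}{\tau_f}.\tag{2}
$$

The stimulus $J$ is the same for all neurons. We abbreviate (2) as $\dot\zeta=L(\zeta)$ and call its flow $\varphi_t$. Note that $\dot y^*=-y^*/\tau_{\rm in}$.

When $v$ reaches $1$, it is reset to $0$ and $\zeta$ jumps to

$$
R\zeta=\big((1-U)x^E,\;wx^I,\;qw,\;z^E,\;z^I\big),\qquad q=1-U_f.\tag{3}
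$$

Thus $y^E$ and $y^I$ increase by $r^E(\zeta)=Ux^E$ and $r^I(\zeta)=(1-w)x^I$. Solutions are right-continuous in time, with states and firing times measurable in the neuron. The only measured quantity is the field of [3],

$$
Y(t)=f_E\langle y^E(t)\rangle+f_I\langle y^I(t)\rangle.\tag{4}
$$

For constant $a$ and $J=0$, finite networks with $W\in\{0,1\}$ give the microscopic model of [3]. The choice $W(i,j)=\tilde k(i)$ gives its HMF equations.

**Standing assumptions.** The parameters $g,\tau_{\rm in},\tau_r^E,\tau_r^I,\tau_f>0$, $U,U_f\in(0,1)$ and $a_\pm$ are known, and

$$
U\neq U_f,\qquad a_+-a_-<1.
$$

The values in [3], where $g=30$, $U=0.5$, $U_f=0.08$ and $a\equiv1.3$, satisfy these assumptions. Constants below may depend on the parameters, but never on the network.

Set $J_0=(1-a_--a_+)/2$ and $\rho=(1-a_++a_-)/8$, so that $b:=a+J_0\in[4\rho,1-4\rho]$. Fix $v_{\min}\le0$. A *state* is a bounded measurable function $X=(v,\zeta)$ on $\Omega$. It is *admissible* if $v_{\min}\le v<1$ and $x^*,y^*,z^*,w\in[0,1]$. It is *ready* if moreover $v\in[2\rho,1-2\rho]$. The *rest state* is $v=b$, $x^*=w=1$, $z^*=0$.

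Stimuli are built from two pieces, with $t$ counted from the start of the piece.

- A *pause* of length $\Delta\ge\Delta_0$ is the current $J=J_0-ge^{-t/\tau_{\rm in}}$.
- A *pulse* has a length $0<\eta\le\eta_0$ and a *shape* $h\in C^1[0,1]$, with $h(0)=0$, $h(1)=1$ and $\frac12\le h'\le2$. Its current is
$$
J=J_0+V(t/\eta)+\eta^{-1}V'(t/\eta),\qquad V(\theta)=1-h^{-1}(1-\theta).
$$

The constants $\Delta_0$ and $\eta_0$ are fixed in Sec. IV. A *train* is a finite succession of pieces in which every pulse immediately follows a pause. Each neuron will fire once per pulse. Since $\Delta_0$ may be taken arbitrarily large, firing rates can be kept arbitrarily low.

We write $Y(t;J,X)$ for the response from an admissible state $X$, and $Y(t;J)$ for the response from rest.

## III. Tree densities and the global field

*Tree functions* are defined recursively. A tree function is a finite product of *factors*, the empty product being $1$. A factor is either $a$ or $T_*\phi$, where $\phi$ is a tree function already constructed. Examples are

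$$
a^2,\qquad (T_I1)^3,\qquad T_E\big(a\,(T_I1)^2\big).
$$

We call $\langle\phi\rangle$ a *signed tree density*. It is an integral over all placements of a rooted tree in the network. Each edge points towards the root and contributes $W$. Each vertex contributes its sign and a power of $a$, and each vertex with children is restricted to one type.

**Theorem 1.** *For every tree function $\phi$ there are constants $C,\kappa>0$ with the following property. For every $\varepsilon\in(0,1]$ there are at most $C$ trains $J_l$, each of duration at most $C$, and bounded weights $\chi_l$, with*

$$
\sup|J_l|\le C\varepsilon^{-\kappa},\qquad \sum_l\int|\chi_l|\,dt\le C\varepsilon^{-\kappa},\tag{5}
$$

*such that every network satisfies*

$$
\Big|\langle\phi\rangle-\sum_l\int\chi_l(t)\,Y(t;J_l)\,dt\Big|\le C\varepsilon.\tag{6}
$$

If the recordings have an error of at most $\delta\in(0,1]$, the choice $\varepsilon=\delta^{1/(1+\kappa)}$ recovers $\langle\phi\rangle$ within $2C\delta^{1/(1+\kappa)}$. This bound does not involve $N$, so individual spikes need not be resolved.

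**Theorem 2.** *There is one infinite train $J_\infty$ such that, for any two networks, the following are equivalent.*

*(a) They have the same signed tree densities.*

*(b) They have the same response from rest to every train.*

*(c) For some admissible initial states, the difference of their responses to $J_\infty$ tends to zero as $t\to\infty$.*

*For finite networks, (a) also implies equal responses from rest to every bounded stimulus.*

*Finally, the signed tree densities of a sequence of networks converge to those of a given network if and only if $\int\chi\,Y(t;J)\,dt$ converges to its value in that network, for every train $J$ and every bounded $\chi$.*

By (c), a single infinite recording suffices, even when the initial state is unknown. The train $J_\infty$ is a universal input in the spirit of [17].

## IV. Dynamical effects of pauses and pulses

Put $K(t)=\int_0^te^{-(t-t')}e^{-t'/\tau_{\rm in}}dt'$. This function is analytic, tends to zero at infinity, and satisfies $K(t)=t+O(t^2)$.

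**Lemma 1.** *No neuron fires during a pause started from an admissible state. The final state is*

$$
\Phi_\Delta X=\big(b+(v-b)e^{-\Delta}+K(\Delta)(c-g),\;\varphi_\Delta\zeta\big),\tag{7}
$$

*where $c$ is the initial synaptic current. It tends uniformly to the rest state as $\Delta\to\infty$.*

*Proof.* We always have $|c|\le g$. At threshold, therefore, $\dot v\le-4\rho+g(1-e^{-t/\tau_{\rm in}})$, which is negative on an initial interval. So the infimum $t_1$ of all firing times is positive.

Suppose that $t_1$ lies in the pause. Before $t_1$ we have $|c(t)|\le ge^{-t/\tau_{\rm in}}$, hence $\dot v\le b-v$. Every neuron then has $v(t_1^-)\le1-4\rho(1-e^{-t_1})$. Since $\dot v\le1+g$ when $v\ge0$, no neuron fires near $t_1$, a contradiction. Integrating (1) and (2) gives the remaining claims. ∎

We fix $\Delta_0$ so large that $\Phi_\Delta X$ is ready for all admissible $X$ and all $\Delta\ge\Delta_0$. Write $\mathcal RX=(v,R\zeta)$.

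**Lemma 2.** *If $\eta_0$ is small enough, a pulse applied to a ready state has a unique solution. Each neuron fires exactly once, at a time $\eta\theta$ with*

$$
\theta=1-h(v)+O(\eta).\tag{8}
$$

*The final state $\Pi_{\eta,h}X$ is admissible. Both it and $\theta$ are Lipschitz in $X$ for the supremum norm, and*

$$
\Pi_{\eta,h}X=\mathcal RX+\eta\,G_h(X)+O(\eta^2),\tag{9}
$$

*where*

$$
\begin{aligned}
G_h^v&=b-v+h(v)+g\sum_*T_*\big(y^*+h(v)\,r^*(\zeta)\big),\\
G_h^\zeta&=\big(1-h(v)\big)R'(\zeta)L(\zeta)+h(v)\,L(R\zeta).
\end{aligned}\tag{10}
$$

*The errors are uniform over networks, neurons and ready states.*

*Proof.* Consider first one neuron with an arbitrary input $|c(t)|\le g$, and let $n(t)$ count its spikes. The function $\hat v=v-V(t/\eta)+n(t)$ is continuous and solves

$$
\dot{\hat v}=b-\hat v+n+c.
$$

Take $\eta_0(2+g)\le\rho$. As long as $n\le1$, the function $\hat v$ stays in $[\rho,1-\rho]$. Since $V$ increases from $0$ to $1$, a first spike must occur. After it, $v=\hat v+V-1\le1-\rho$, so there is no second spike.

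Let $\bar v$ solve $\dot{\bar v}=b-\bar v+c$ with $\bar v(0)=v(0)$. It also stays in $[\rho,1-\rho]$. The threshold condition $\bar v(\eta\theta)+V(\theta)=1$ reads

$$
\theta=1-h\big(\bar v(\eta\theta)\big).\tag{11}
$$

The right side has Lipschitz constant at most $2\eta(1+g)<1$ in $\theta$. Thus (11) characterizes the firing time.

In the network, if each neuron $j$ fires at $\eta\theta_j$, then for $i\in\Omega_*$

$$
\begin{aligned}
\bar v_i(t)={}&b_i+(v_i-b_i)e^{-t}+c_i(0)K(t)\\
&+g\int W(i,j)\,s(j)\,r^*(\varphi_{\eta\theta_j}\zeta_j)\,K\big((t-\eta\theta_j)_+\big)\,\mu(dj).
\end{aligned}\tag{12}
$$

Solutions therefore correspond to fixed points of (11)–(12) among measurable functions $\theta:\Omega\to[0,1]$. The right side depends on $\theta$ only through $\eta\theta$, and is uniformly Lipschitz in $\eta\theta$ and in $X$. For small $\eta_0$ it is a contraction with constant $1/2$. This proves existence, uniqueness and Lipschitz dependence. Equation (8) follows from $\bar v=v+O(\eta)$.

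The final state is

$$
v(\eta)=\bar v(\eta)+1-e^{-\eta(1-\theta)},\qquad \zeta(\eta)=\varphi_{\eta(1-\theta)}R\,\varphi_{\eta\theta}\zeta.\tag{13}
$$

It is admissible because $v(\eta)=\hat v(\eta)\in[\rho,1-\rho]$. Expanding (12) and (13) to first order and using (8) gives (9) and (10). ∎

We can now solve the direct problem.

**Proposition 3.** *For every train $J$ and bounded $\chi$, the number $\int\chi\,Y(t;J)\,dt$ is a limit, uniform over all networks, of polynomials in finitely many signed tree densities.*

*Proof.* Consider families that assign to each network a function on its neurons. Let $\mathcal U$ be the closed linear span of the tree functions, for uniform convergence over all networks and neurons. It is an algebra preserved by $T_E$ and $T_I$.

By the Weierstrass theorem, a continuous function of finitely many members of $\mathcal U$ belongs to $\mathcal U$. So does

$$
i\mapsto\mathbf 1_{\Omega_*}(i)\int W(i,j)s(j)\,H\big(\psi(i),\psi(j)\big)\,\mu(dj),
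$$

when $H$ is continuous and $\psi$ is a vector of members of $\mathcal U$. Indeed, for a monomial $H$ this expression has the form $\psi_1T_*\psi_2$.

The components of the rest state lie in $\mathcal U$, and (7) preserves this property. During a pulse, the iterates of (11)–(12) started from $\theta=0$ lie in $\mathcal U$ and converge uniformly. Hence $\theta$ and the state (13) lie in $\mathcal U$. By induction, so do all firing times.

For each neuron, $\int\chi\,y^*dt$ is a fixed continuous function of its firing times, so it lies in $\mathcal U$ too. The claim follows from (4) and $f_{E,I}=(1\pm\langle1\rangle)/2$. ∎

## V. Separating depression from facilitation

Let $M$ be the affine space of states with $x^E=x^I=w=1$. Its coordinates $v,z^E,z^I$ are arbitrary bounded functions, and it contains the rest state. Most of its points are not admissible. We use it only to evaluate polynomial identities.

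Iterating (3) gives

$$
R^n\zeta=\big(\xi_n^Ex^E,\;\xi_n^Iw^nx^I,\;q^nw,\;z^E,\;z^I\big),\qquad \xi_n^E=(1-U)^n,\quad \xi_n^I=q^{n(n-1)/2}.
$$

On $M$ we have $r^*(R^n\zeta)=r_n^*:=\xi_n^*-\xi_{n+1}^*$, and the derivative of $R^n$ is invertible.

For a polynomial $p$, let $G_p$ be given by (10) with $h=p$. At points of $M$ define

$$
Z_{n,p}(X)=\big[(\mathcal R^{n+1})'(X)\big]^{-1}G_p(\mathcal R^nX).\tag{14}
$$

This is the first-order effect of pulse number $n+1$, carried back to the initial state. By the chain rule,

$$
\begin{aligned}
Z_{n,p}^v&=b-v+p(v)+g\sum_*T_*\big(1-z^*-\xi_n^*+r_n^*\,p(v)\big),\\
Z_{n,p}^\zeta&=L_n+p(v)\,(L_{n+1}-L_n),
\end{aligned}\tag{15}
$$

where $L_n=[(R^n)'(\zeta)]^{-1}L(R^n\zeta)$. With $\omega_*=1/\tau_{\rm in}+1/\tau_r^*$, the components of $L_n$ on $M$ are

$$
\begin{aligned}
\dot z^*&=\frac{1-\xi_n^*}{\tau_{\rm in}}-\omega_*z^*,&\qquad \dot w&=\frac{q^{-n}-1}{\tau_f},\\
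\dot x^E&=\frac{z^E}{\tau_r^E\xi_n^E},&\qquad \dot x^I&=\frac{z^I}{\tau_r^I\xi_n^I}-\frac{n(q^{-n}-1)}{\tau_f}.
\end{aligned}\tag{16}
$$

The three components transverse to $M$ depend linearly on

$$
\beta_n=\big(q^{-n}-1,\;n(q^{-n}-1),\;1/\xi_n^E,\;1/\xi_n^I\big).
$$

**Lemma 4.** *For every $m$, each of the families*

$$
\{(1,\xi_n^E,\xi_n^I,\beta_n)\}_{n\ge m},\qquad \{(1,r_n^E,r_n^I,\beta_{n+1}-\beta_n)\}_{n\ge m}
$$

*spans $\mathbb R^7$.*

*Proof.* The coordinates of the first family are asymptotic to

$$
1,\quad(1-U)^n,\quad q^{n(n-1)/2},\quad q^{-n},\quad nq^{-n},\quad(1-U)^{-n},\quad q^{-n(n-1)/2}.
$$

Those of the second are asymptotic to nonzero multiples of the same sequences, with the last replaced by $q^{-n(n+1)/2}$. Since $q\ne1-U$, the ratio of any two sequences in either list tends to zero or infinity. No nontrivial linear relation can therefore hold for all $n\ge m$. ∎

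We write vector fields tangent to $M$ as $(\dot v;\dot z)$, and denote by $\mathbf e_E,\mathbf e_I$ the unit vectors of the $z$-plane.

**Lemma 5.** *For every $m$ and every polynomial $p$, each of the fields*

$$
\begin{aligned}
A_p&=\big(p(v);\,0\big),\\
B_{*,p}&=\big(gT_*p(v);\;p(v)\,\mathbf e_*/\tau_{\rm in}\big),\\
F&=\Big(b-v+g\sum_*T_*(1-z^*);\;\sum_*\big(1/\tau_{\rm in}-\omega_*z^*\big)\mathbf e_*\Big)
\end{aligned}
$$

*equals on $M$ a finite linear combination of the $Z_{n,p}$ and $Z_{n,0}$ with $n\ge m$. The coefficients do not depend on the network.*

*Proof.* Choose coefficients $\lambda_n$ that combine the first family of Lemma 4 into $(1,0,\dots,0)$. By (15) and (16), $\sum\lambda_nZ_{n,0}=F$, and all transverse components cancel.

The tangential part of $Z_{n,p}-Z_{n,0}$ is $A_p+r_n^EB_{E,p}+r_n^IB_{I,p}$. Its transverse part is linear in $\beta_{n+1}-\beta_n$. Combining the second family into the first, second or third coordinate vector gives $A_p$, $B_{E,p}$ or $B_{I,p}$, respectively. ∎

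The difference between the two plasticity laws is essential. As observed in [3], with identical laws the HMF field depends only on $f_EP_E-f_IP_I$, where $P_E,P_I$ are the in-degree distributions.

## VI. The inverse problem on an arbitrary network

An *expression* is a formula built from real constants, $a$ and the components of the state, using sums, products, $T_E$ and $T_I$. An *observable* is a polynomial in finitely many averages $\langle e\rangle$ of expressions. In each network, an observable is a polynomial function on the Banach space of all states. Its first two derivatives are bounded on bounded sets, uniformly over networks.

We call an observable $Q$ *accessible* if the conclusion of Theorem 1 holds with (6) replaced by

$$
\Big|Q(X)-\sum_l\int\chi_l(t)\,Y(t;J_l,X)\,dt\Big|\le C\varepsilon
$$

for all networks and all admissible states $X$. Accessible observables form a vector space. We prove Theorem 1 in five steps.

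**(i) Pauses can be removed.** *If $Q\circ\Phi_\Delta$ is accessible for every $\Delta\ge\Delta_0$, then $Q$ is accessible.*

Formula (7) defines an affine map on all states, for every real $\Delta$. Expanding $Q\circ\Phi_\Delta$ gives a finite sum $\sum_k\alpha_k(\Delta)Q_k$. Here the $Q_k$ are observables, and the $\alpha_k$ are analytic functions independent of the network.

A linear form that vanishes on all vectors $\alpha(\Delta)$ with $\Delta\ge\Delta_0$ also vanishes on $\alpha(0)$, by analyticity. Hence $\alpha(0)=\sum_l\gamma_l\,\alpha(\Delta_l)$ for finitely many $\Delta_l\ge\Delta_0$. As $\Phi_0$ is the identity,

$$
Q=\sum_l\gamma_l\,Q\circ\Phi_{\Delta_l}.
$$

**(ii) A pulse reads the potentials.** *For every polynomial $\psi$, the observable*

$$
Q_\psi=\sum_*f_*\big\langle r^*(\zeta)\,\psi(v)\big\rangle
$$

*is accessible.*

Choose $\Psi\in C^1[0,1]$ with $\Psi(0)=\Psi(1)=0$ and $\Psi=\psi$ on $[\rho,1-\rho]$. Apply a pulse of shape $h(v)=v$ to a ready state. During the pulse,

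$$
y_j^*(t)=y_j^*(0)+r^*(\zeta_j)\,\mathbf 1_{\{t\ge\eta\theta_j\}}+O(\eta).
$$

The weight $\chi(t)=\eta^{-1}\Psi'(1-t/\eta)$ has integral zero on $[0,\eta]$, and its $L^1$ norm does not depend on $\eta$. Its integral over $[\eta\theta_j,\eta]$ is $\Psi(1-\theta_j)=\psi(v_j)+O(\eta)$, by (8). Hence

$$
\int_0^\eta\chi Y\,dt=Q_\psi+O(\eta).
$$

Take $\eta=\varepsilon\eta_0$ and place a pause of length $\Delta$ before the pulse. This shows that $Q_\psi\circ\Phi_\Delta$ is accessible, and step (i) applies.

**(iii) A pulse differentiates observables.** *If $Q$ is accessible and $p$ is a polynomial, then the observables*

$$
(SQ)(X)=Q(\mathcal RX),\qquad (D_pQ)(X)=Q'(\mathcal RX)\,[G_p(X)]
$$

*are accessible.*

Let $X$ be admissible, let $\tilde X=\Phi_\Delta X$ with $\Delta\ge\Delta_0$, and let $h$ be a shape. By (9),

$$
Q(\Pi_{\eta,h}\tilde X)=Q(\mathcal R\tilde X)+O(\eta),
$$

$$
\frac{Q(\Pi_{2\eta,h}\tilde X)-Q(\Pi_{\eta,h}\tilde X)}{\eta}=Q'(\mathcal R\tilde X)[G_h(\tilde X)]+O(\eta).
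$$

The states on the left are admissible. The values of $Q$ at these states are therefore estimated by placing the pause and the pulse before the trains that estimate $Q$. Take $\eta=\varepsilon\eta_0/2$ and estimate $Q$ with accuracy parameter $\varepsilon^2$. The total error is $O(\varepsilon)$. The number and durations of the trains stay bounded, and (5) holds with $2\kappa+1$ in place of $\kappa$.

To pass from shapes to $p$, choose $k\in C^1[0,1]$ vanishing at $0$ and $1$ and equal to $p(v)-v$ on $[\rho,1-\rho]$. For a fixed small $\sigma>0$, the function $h(v)=v+\sigma k(v)$ is a shape. Since (10) is affine in $h$, on ready states we have

$$
G_p=G_{\rm id}+\sigma^{-1}(G_h-G_{\rm id}).
$$

Thus $(SQ)\circ\Phi_\Delta$ and $(D_pQ)\circ\Phi_\Delta$ are accessible, and step (i) applies.

**(iv) A Lie algebra acts on what can be measured.** Define

$$
\mathcal V_m=\{(S^mQ)|_M:\ Q\text{ accessible}\},\qquad \mathcal V=\bigcap_{m\ge0}\mathcal V_m.
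$$

All identities here are understood to hold in every network. By (iii), the vector spaces $\mathcal V_m$ decrease with $m$.

On $M$ we have $S^nQ_\psi=(f_Er_n^E+f_Ir_n^I)\langle\psi(v)\rangle$. For any $m$, Lemma 4 provides coefficients supported on $n\ge m$ with $\sum\lambda_nr_n^E=\sum\lambda_nr_n^I=1$. Since $f_E+f_I=1$,

$$
\langle\psi(v)\rangle\in\mathcal V\quad\text{for every polynomial }\psi.\tag{17}
$$

Let $\mathfrak g$ be the set of vector fields on $M$ whose components are expressions and whose directional derivatives map $\mathcal V$ into itself. It is closed under linear combinations and under the bracket $[Z,Z']=ZZ'-Z'Z$.

*The fields $A_p$, $B_{*,p}$ and $F$ belong to $\mathfrak g$.* Let $Z$ be one of them, let $\Theta\in\mathcal V$, and fix $m$. By Lemma 5, $Z$ is a combination of fields $Z_{n,p}$ and $Z_{n,0}$ with $m\le n<m'$, for some $m'$. Write $\Theta=(S^{m'}Q)|_M$ with $Q$ accessible. By (14) and the chain rule,

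$$
(S^{m'}Q)'\,[Z_{n,p}]=S^nD_p\,S^{m'-n-1}Q\qquad\text{on }M,
$$

and likewise with $p$ replaced by $0$. By (iii), the right side belongs to $\mathcal V_n\subset\mathcal V_m$. Since $Z$ is tangent to $M$, the corresponding combination of the left sides is $Z\Theta$. So $Z\Theta\in\mathcal V_m$ for every $m$, as claimed.

**(v) Brackets generate all trees.** For a state-independent expression $\phi$, write $\partial_\phi=(\phi;0)$. The field $\mathcal E=(v;0)$ is one of the $A_p$. If $Z\in\mathfrak g$ does not depend on $v$, then

$$
[Z,\mathcal E]=(Z^v;0)\in\mathfrak g.\tag{18}
$$

We first obtain $\partial_a$. The field

$$
F+\mathcal E-B_{E,1}-B_{I,1}=\Big(b-g\sum_*T_*z^*;\;-\sum_*\omega_*z^*\mathbf e_*\Big)
$$

does not depend on $v$. By (18), both of its parts lie in $\mathfrak g$:

$$
F_1=\Big(b-g\sum_*T_*z^*;\,0\Big),\qquad F_2=\Big(0;\,-\sum_*\omega_*z^*\mathbf e_*\Big).
$$

The map $\operatorname{ad}F_2=[F_2,\cdot\,]$ annihilates $\partial_b$ and multiplies $(T_*z^*;0)$ by $-\omega_*$. Therefore

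$$
(\operatorname{ad}F_2+\omega_E)(\operatorname{ad}F_2+\omega_I)F_1=\omega_E\omega_I\,\partial_b.
$$

It follows that $\partial_a=\partial_b-J_0A_1\in\mathfrak g$.

Now let $\phi=\phi_1\cdots\phi_d$, with $d\ge0$, be a product of factors such that every $\partial_{\phi_k}$ lies in $\mathfrak g$. Then

$$
\operatorname{ad}\partial_{\phi_1}\cdots\operatorname{ad}\partial_{\phi_d}\,B_{*,v^d}=d!\,\big(gT_*\phi;\;\phi\,\mathbf e_*/\tau_{\rm in}\big).
$$

This field does not depend on $v$, so (18) gives $\partial_{T_*\phi}\in\mathfrak g$. By induction, the constant field of every factor lies in $\mathfrak g$.

For any tree function $\phi=\phi_1\cdots\phi_d$, (17) now gives

$$
d!\,\langle\phi\rangle=\partial_{\phi_1}\cdots\partial_{\phi_d}\langle v^d\rangle\in\mathcal V\subset\mathcal V_0.
$$

Thus some accessible observable equals $\langle\phi\rangle$ on $M$. The rest state is admissible and lies in $M$. Evaluating there proves Theorem 1. ∎

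**Proof of Theorem 2.** Theorem 1 gives (b)⇒(a). Proposition 3 gives (a)⇒(b) for almost every time. Equality at every time follows by right-continuity, after appending a pause. Since both approximations are uniform over networks, they also prove the statement about sequences.

To build $J_\infty$, list the trains of Theorem 1 for all $\phi$ and all $\varepsilon=1,\frac12,\frac13,\dots$, repeating each infinitely often. Concatenate them, inserting a pause of length $\Delta_0+n$ before entry $n$. Then (b) implies (c), with both networks started at rest.

Conversely, by Lemma 1 the state at the start of entry $n$ tends uniformly to rest, whatever the admissible initial state. By Lemmas 1 and 2, $\int\chi\,Y(t;J,X)\,dt$ is continuous in $X$. Along the repetitions of $J_l$, the recorded integrals against $\chi_l$ therefore converge to those in (6). Under (c) these limits agree in the two networks, which gives (a).

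Finally, let two finite networks satisfy (a). On their disjoint union, group together the neurons on which all tree functions agree. The span $\mathcal A$ of the tree functions is an algebra that contains $1$ and separates the groups, so it consists of all functions constant on groups. It is preserved by $T_E$ and $T_I$.

Under any bounded stimulus, the components of the solution from rest stay in $\mathcal A$. Indeed, the linear flow between spikes preserves $\mathcal A$, each group fires as a whole, and spikes do not accumulate. The two signed averages agree on $\mathcal A$, so the two fields (4) coincide. ∎

## VII. Degree distributions, motifs and wiring

An *HMF network* has $W(i,j)=\tilde k(i)\in(0,1]$. Let $P_*$ be the joint law of $(\tilde k,a)$ in population $*$. In this section, "responses" means responses from rest to all trains.

**Corollary 6.** *If the measures $f_EP_E$ and $f_IP_I$ have different $a$-marginals, the responses determine both measures among HMF networks. Otherwise all responses vanish. With a common excitability, identifiability thus holds if and only if $f_I\ne1/2$.*

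*Proof.* Here $T_*\phi=\mathbf 1_{\Omega_*}\tilde k\,\langle\phi\rangle$. If the marginals differ, some moment $\gamma=\langle a^l\rangle$ is nonzero. For $d\ge1$ and $m\ge0$,

$$
\big\langle a^m(T_*a^l)^d\big\rangle=\pm\,\gamma^df_*\int a^m\tilde k^d\,dP_*,
$$

with the sign of population $*$. Theorem 1 therefore determines all moments of the measure $\tilde kf_*P_*$. This measure has bounded support, so it is determined. Since $\tilde k>0$, so is $f_*P_*$.

If the marginals agree, induction gives $T_*\phi=0$ and $\langle\phi\rangle=0$ for every tree function. These are also the densities of two uncoupled neurons of opposite type and equal excitability, whose field vanishes. Theorem 2 concludes. ∎

The exceptional value $f_I=1/2$ is the point of optimal synchronization observed numerically in [3].

The reconstruction is consistent on finite random networks. Draw $N$ triples (type, $\tilde k$, $a$) independently from an HMF network, and connect each $j\ne i$ to $i$ independently with probability $\tilde k(i)$. A tree density is an average of bounded terms over placements of a tree. Injective placements form a fraction $1-O(1/N)$ and have the HMF expectation, and disjoint placements are independent. Each density thus converges to its HMF value with mean square error $O(1/N)$.

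Beyond the HMF class, the signs could in principle hide ordinary motif counts. This can happen only if some neurons are exactly balanced. Let $\nu=T_E1+T_I1$ be the net in-degree. An *ordinary tree density* is defined like a signed one, but without the signs and with a type prescribed at every vertex.

**Corollary 7.** *Suppose $\nu\ne0$ almost everywhere in one network. A second network has the same responses if and only if it has the same ordinary tree densities.*

This is the directed, labelled form of the tree criterion for fractional isomorphism [12,13].

*Proof.* Signed densities are linear combinations of ordinary ones, which gives one direction.

Suppose the signed densities agree. On the disjoint union, let $\mathcal H$ be the algebra of bounded functions measurable for the $\sigma$-algebra generated by the tree functions. Consider the bounded functions $\psi$ that have equal signed averages in the two networks and satisfy $T_E\psi,T_I\psi\in\mathcal H$. They form a vector space that contains the tree functions and is closed under bounded pointwise limits. By the functional monotone class theorem, this space contains $\mathcal H$.

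The indicators $\iota_*=\mathbf 1_{\{T_*1\ne0\}}$ lie in $\mathcal H$, and $\langle\iota_E-\iota_I\rangle=\mu(\nu\ne0)$. So $\nu\ne0$ almost everywhere in both networks, and $\iota_*=\mathbf 1_{\Omega_*}$ almost everywhere. Each ordinary density is then, up to sign, the signed average of a function built from $a$, $\iota_E$ and $\iota_I$ by products and the $T_*$. Such a function lies in $\mathcal H$. ∎

For example, in an excitatory network $\langle T_ET_E1\rangle$ is the mean product of in-degree and out-degree, so this correlation is measurable. On the other hand, excitatory networks with the same constant excitability and the same constant in-degree density have identical responses. A ring and a union of disconnected modules can therefore be indistinguishable.

**Corollary 8.** *If the tree functions separate the neurons of a finite network, its exact responses determine it up to relabelling among networks of the same size. Separation holds with probability tending to one as $N\to\infty$ when the $W(i,j)$, $j\ne i$, are independent Bernoulli variables with means $\tilde k(i)\in[\epsilon,1-\epsilon]$. Here $\epsilon>0$ is fixed, $W(i,i)=0$, and the types and excitabilities are prescribed arbitrarily.*

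*Proof.* Take a second network of the same size with the same responses, and form the groups used in the proof of Theorem 2. Each group $\Gamma$ contains at most one neuron of the first network. If it contains one, equality of the signed averages of $\mathbf 1_\Gamma$ forces it to contain a neuron of the same type from the second. Since the sizes agree, this matching is a bijection, and it preserves $a$. It also preserves $W$, because $(T_E+T_I)\mathbf 1_\Gamma$ is constant on groups.

For the random model we adapt the idea of Babai, Erdős and Selkow [18]. The values $\nu(i)$ are independent. Each takes any given value with probability $O(N^{-1/2})$, by the binomial bound applied to the inputs from the larger population. Put $\ell=\lceil\log^2N\rceil$. With probability $1-o(1)$, the first $\ell+2$ values are distinct.

Fix $i\ne i'$ and condition on all other rows of $W$. Partition the other neurons by their value of $\nu$. If there are at least $\ell$ classes, select $\ell$ of them. The sums $\sum_js(j)\big(W(i,j)-W(i',j)\big)$ over these classes are independent, and each vanishes with probability at most $1-\epsilon$.

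If $i$ and $i'$ are not separated, then $\nu$ agrees on them, and so does $(T_E+T_I)p(\nu)$ for every polynomial $p$. All the sums must then vanish, except possibly the one for the class of value $\nu(i)$. This has probability at most $\ell(1-\epsilon)^{\ell-1}=o(N^{-2})$. A union bound over pairs concludes. ∎

## VIII. Conclusions and perspectives

Under the assumptions of Sec. II, the evoked global field and the signed tree densities determine each other. The in-degree distributions sought in [1,3] correspond to trees of depth one. The same signal also contains the converging motifs of every greater depth, and each can be recovered with an error bound independent of the network size.

The result has three main limitations. First, it concerns evoked activity, and does not establish uniqueness from the spontaneous field fitted in [3]. Second, the dynamics is noiseless and the synaptic parameters are known, although measurement errors are allowed. Third, the constants in Theorem 1 deteriorate quickly with the tree, and the pulse amplitude grows with the accuracy, so the construction is not an optimized experimental protocol. It remains open whether stimuli of bounded amplitude reveal the same invariants, and what the best stability exponent is for a given tree.
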